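\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Exponential stability beyond small data for evolution equations with a delayed source and frictional or viscoelastic damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study second-order evolution equations with a delayed velocity feedback and a delayed nonlinear source, damped by friction or by memory. Chellaoua, Boukhatem and Pignotti proved exponential decay for small initial data. We extend their theorem to an explicit set of data. As the delayed terms tend to zero, this set fills any bounded coercive potential well on which the undelayed equation is uniformly exponentially stable. For coercive friction, a defocusing power $p>1$ that is Lipschitz on bounded sets of the energy space, and a delayed power $1\le q\le(p+1)/2$, all solutions decay once the delayed coefficients are small.

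Optimality is proved for the Neumann Klein--Gordon equation with small constant delayed coefficients $\alpha$ (feedback) and $\nu$ (source), with $p,q\le n/(n-2)$ in dimension $n\ge3$. With friction and $\nu\ne0$, all solutions decay if and only if $q\le(p+1)/2$. With memory and $(\alpha,\nu)\neq(0,0)$ there is always a nonconstant periodic solution, and for $q\le(p+1)/2$ the radius of the stability region is comparable to $\min\{|\alpha|^{-(p+1)/(2p-2)},|\nu|^{-(p+1)/(p+2q-3)}\}$.
\end{abstract}

\section{Introduction}

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $A\ge\lambda_1I$, $\lambda_1>0$, is a self-adjoint operator in $H$. We put $V=D(\sqrt A)$ and $\|u\|_V=\|\sqrt Au\|$. Given a delay $\tau>0$, the first model is
\begin{equation}\label{p}
\left\{\begin{array}{l}
u_{tt}+Au+CC^*u_t+\alpha(t)BB^*u_t(t-\tau)=\nabla\psi_1(u)+\nabla\psi_2(u(t-\tau)),\quad t>0,\\
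(u,u_t)=\Phi=(f_0,g_0)\quad\text{on }[-\tau,0].
\end{array}\right.
\end{equation}
Here $B$ and $C$ are bounded operators with values in $H$, $\alpha\in L^1_{loc}([0,\infty))$ and $\Phi\in C([-\tau,0];V\times H)$. We write $b=\|BB^*\|$ and $u_0=f_0(0)$. The standing assumptions on the sources are the following.

\medskip\noindent
\textbf{(H1)} For $i=1,2$, $\psi_i\in C^1(V)$ and $D\psi_i(u)(v)=\langle\nabla\psi_i(u),v\rangle$, where $\nabla\psi_i:V\to H$ is continuous. Moreover $\psi_i(0)=0$ and $\nabla\psi_i(0)=0$.

\smallskip\noindent
\textbf{(H2)} $\nabla\psi_1:V\to H$ is Lipschitz on bounded sets.

\medskip
In the second model the friction is replaced by memory:
\begin{equation}\label{vp}
u_{tt}+Au-\int_0^\infty k(s)Au(t-s)\,ds+\alpha(t)BB^*u_t(t-\tau)=\nabla\psi_1(u)+\nabla\psi_2(u(t-\tau)),
\end{equation}
and $f_0$ is now given on $(-\infty,0]$. The kernel $k\in C^1([0,\infty))$ is nonnegative, with $k(0)>0$, $\tilde k:=\int_0^\infty k<1$ and $k'\le-\zeta k$ for some $\zeta>0$.

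Both models were studied by Chellaoua, Boukhatem and Pignotti \cite{CBP}. They assume that the linear undelayed semigroup satisfies $\|S(t)\|\le M_0e^{-\omega_0t}$, that $\nabla\psi_1,\nabla\psi_2$ have a Lipschitz constant $L(r)$ on the ball of radius $r$ in $V$ with $L(r)\to0$ as $r\to0$, and that
\begin{equation}\label{old}
M_0be^{\omega_0\tau}\int_0^t|\alpha(s+\tau)|\,ds\le\gamma_0+\omega_0't\quad(t\ge0),\qquad 0\le\omega_0'<\omega_0 .
\end{equation}
We call these three conditions the \emph{small data hypotheses}. Under them and two further technical conditions, \cite[Theorems 2.7 and 3.7]{CBP} give global existence and energy decay at the rate $e^{-(\omega_0-\omega_0')t}$ for sufficiently small data.

Our purpose is to find out how large the data may be. We prove the following.
\begin{enumerate}
\item Decay holds on an explicit set of data (Theorems \ref{th:decay} and \ref{th:visco}). This contains the theorems of \cite{CBP}. As the delayed terms tend to zero, the set fills any bounded coercive potential well on which the undelayed equation is uniformly exponentially stable.
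\item If the friction is coercive, $\psi_1$ satisfies the defocusing conditions (W1)--(W2) below on all of $V$, and $\|\nabla\psi_2\|^2$ is bounded by a small multiple of the potential energy, then \emph{all} solutions of \eqref{p} decay exponentially, provided that $|\alpha|$ has small mean (Theorem \ref{th:main}). For an instantaneous power $p$ and a delayed power $q$, this covers $1\le q\le(p+1)/2$.
\item For two model problems with constant coefficients, one of them the Neumann Klein--Gordon equation, the exponent $(p+1)/2$ is optimal. Above it, every sufficiently small nonzero delayed source creates a periodic solution. With memory in place of friction, any small nonzero delayed term does so, and for $q\le(p+1)/2$ we determine the radius of the stability region up to a constant factor (Theorem \ref{th:sharp}).
\end{enumerate}
The exponents reflect an energy balance. An oscillation of large amplitude $a$ has frequency of order $a^{(p-1)/2}$. Per unit time, friction removes an energy of order $a^{p+1}$, but memory removes only $a^2$. At a suitable phase, the delayed feedback supplies $|\alpha|a^{p+1}$ and a delayed source with coefficient $\nu$ supplies $|\nu|a^{q+(p+1)/2}$.

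That delays can destroy the stability of waves has been known since \cite{DLP}. The approach by Duhamel's formula and Gronwall's lemma was developed by Nicaise and Pignotti \cite{NP15,NP18}, who also allow delayed nonlinearities in \cite{NP18}. Conditions like \eqref{old} come from Komornik and Pignotti \cite{KP}; see \cite{PP1,PP2,CP} for sources, memory and variable delays. In this line of work, results for all data concern globally Lipschitz nonlinearities, and superlinear sources are treated for small data. Without delay, large data are classical: see \cite{PS,GS} for potential wells and \cite{HZ,Z,JL} for defocusing problems. Large periodic solutions of delayed Duffing oscillators were found by formal and numerical methods, for instance in \cite{DSR}. Fiedler et al.\ \cite{F} treated them rigorously for $x''+ax+bx(t-\tau)+x^3=0$, which has no damping and a linear delayed term.

We replace the linear Duhamel formula by a Duhamel inequality for the \emph{nonlinear} undelayed equation, measured in its own energy, and we follow the dependence of its constants on the energy level. The resulting scheme is a small-gain argument in the sense of input-to-state stability \cite{ISS}. The converse results rest on a Lyapunov--Schmidt reduction of Melnikov type, in a scaling like that of \cite{F}. These tools are known. To our knowledge, the large data theorems for \eqref{p} and \eqref{vp}, the critical exponent and the matching bounds on the radius are new.

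Sections \ref{s:fr} and \ref{s:ve} deal with friction and memory respectively. Section \ref{s:opt} proves optimality, and Section \ref{s:ex} gives further examples, including localized damping.

\section{Abstract systems with frictional damping}\label{s:fr}

Let $\He=V\times H$ and $U=(u,u_t)$. The operator $\mathscr A(u,v)=(v,-Au-CC^*v)$ generates a contraction semigroup $S(t)$ on $\He$. System \eqref{p} is the forced undelayed equation
\begin{equation}\label{forced}
U_t=\mathscr AU+\bigl(0,\nabla\psi_1(u)+h(t)\bigr)
\end{equation}
with the particular force
\begin{equation}\label{h}
h(t)=-\alpha(t)BB^*u_t(t-\tau)+\nabla\psi_2(u(t-\tau)).
\end{equation}
On $[0,\tau]$ this force is determined by $\Phi$, and we denote it there by $h_0$. Solutions are always mild solutions.

\begin{lemma}\label{l:local}
Problem \eqref{p} has a unique maximal solution $U\in C([0,T_{\max});\He)$. If $T_{\max}<\infty$, then $U$ is unbounded.
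\end{lemma}
\begin{proof}
For a given $h\in L^1(0,T;H)$, (H2) and the contraction principle give a unique solution of \eqref{forced}, which continues as long as it stays bounded (cf.\ \cite[Chapter 6]{Pazy}). If $U$ is known and continuous up to time $j\tau$, then \eqref{h} is a known element of $L^1(j\tau,(j+1)\tau;H)$. The lemma follows by induction on $j$.
\end{proof}

\subsection{A decay estimate on a potential well}

Define
\[
J(u)=\tfrac12\|u\|_V^2-\psi_1(u),\qquad E(t)=\tfrac12\|u_t(t)\|^2+J(u(t)).
\]
Solutions of \eqref{forced} belong to $C(V)\cap C^1(H)$, have $u_{tt}\in L^1(V')$, and satisfy
\begin{equation}\label{energy}
E'=-\|C^*u_t\|^2+\langle h,u_t\rangle .
\end{equation}
Indeed, the linear energy identity extends to mild solutions by density, and (H1) gives $\frac d{dt}\psi_1(u)=\langle\nabla\psi_1(u),u_t\rangle$.

For $R\in(0,\infty]$, let $\W_R$ be the connected component of $\{u\in V:2J(u)<R^2\}$ that contains $0$. Thus $\W_\infty=V$. With constants $\delta\in(0,1]$ and $\ell\ge0$, we shall use the following conditions, each for all $u\in\W_R$:
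\begin{align}
2J(u)&\ge\delta\|u\|_V^2,\tag{W1}\\
DJ(u)(u)&\ge2\delta J(u),\tag{W2}\\
\|\nabla\psi_2(u)\|&\le\ell\sqrt{2J(u)}.\tag{G}
\end{align}
The well is called coercive if (W1) holds. A solution of \eqref{forced} on $[0,T]$, with any $h\in L^1(0,T;H)$, is \emph{$R$-admissible} if $u(0)\in\W_R$ and $2E<R^2$ on $[0,T]$. By continuity, it then stays in $\W_R$. Under (W1) we set
\[
y(t)=\sqrt{2E(t)},\qquad\text{so that}\qquad y\ge\|u_t\|,\quad y\ge\sqrt\delta\,\|U\|_\He .
\]
We recall that if $z\ge0$ is continuous, $\phi\ge0$ is integrable and $z(t)^2\le z(0)^2+2\int_0^t\phi z$, then $z(t)\le z(0)+\int_0^t\phi$. This quadratic Gronwall lemma and \eqref{energy} give
\begin{equation}\label{basic}
y(t)\le y(s)+\int_s^t\|h(r)\|\,dr\qquad(s\le t).
\end{equation}
We say that $(D_R)$ holds, with constants $M\ge1$ and $\omega>0$, if every $R$-admissible solution satisfies the nonlinear Duhamel inequality
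\begin{equation}
y(t)\le Me^{-\omega t}y(0)+M\int_0^te^{-\omega(t-s)}\|h(s)\|\,ds.\tag{$D_R$}
\end{equation}
It will be verified in Proposition \ref{pr:D}.

\begin{theorem}\label{th:decay}
Let $R\in(0,\infty]$, and assume {\rm(W1)}, {\rm(G)} and $(D_R)$. Suppose that, for some $\gamma\ge0$ and $\omega'\in[0,\omega)$,
\begin{equation}\label{cond}
\Theta(t):=Me^{\omega\tau}\int_0^t\bigl(b|\alpha(s+\tau)|+\ell\bigr)ds\le\gamma+\omega't\qquad(t\ge0).
\end{equation}
If $u_0\in\W_R$ and
\begin{equation}\label{data}
Y:=y(0)+\int_0^\tau e^{\omega s}\|h_0(s)\|\,ds<e^{-\gamma}\Bigl(1-\frac{\omega'}\omega\Bigr)R,
\end{equation}
then the solution of \eqref{p} is global, stays in $\W_R$, and satisfies
\begin{equation}\label{decay}
\sqrt{2E(t)}\le Me^\gamma\,Y\,e^{-(\omega-\omega')t}\qquad(t\ge0).
\end{equation}
For $R=\infty$ there is no restriction on the data.
\end{theorem}
\begin{proof}
Let $T_*$ be the supremum of the $T<T_{\max}$ for which the solution is $R$-admissible on $[0,T]$. It is positive because $y(0)\le Y<R$. For $\tau\le t<T_*$, (G) gives $\|h(t)\|\le(b|\alpha(t)|+\ell)\,y(t-\tau)$. Hence $(D_R)$ yields, for $t<T_*$,
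\[
e^{\omega t}y(t)\le MY+\int_0^t\Theta'(s)e^{\omega s}y(s)\,ds .
\]
By Gronwall's lemma, $y(t)\le MYe^{\Theta(t)-\omega t}$. This proves \eqref{decay} on $[0,T_*)$.

Next we insert this bound in \eqref{basic} and integrate by parts. With $\sigma=\omega-\omega'\in(0,\omega]$,
\begin{align*}
y(t)&\le Y+\frac{e^{-\omega\tau}}M\int_0^t\Theta'(s)y(s)\,ds\le Y+Y\int_0^t\Theta'(s)e^{\Theta(s)-\omega s}ds\\
&=Y\Bigl(e^{\Theta(t)-\omega t}+\omega\int_0^te^{\Theta(s)-\omega s}ds\Bigr)
\le Ye^\gamma\Bigl(e^{-\sigma t}+\frac\omega\sigma(1-e^{-\sigma t})\Bigr)\le Ye^\gamma\frac\omega\sigma .
\end{align*}
The last number is finite, and it is less than $R$ by \eqref{data}. Continuity of $E$ therefore forces $T_*=T_{\max}$. By (W1) the solution is bounded, so $T_{\max}=\infty$.
\end{proof}

The second step of the proof avoids the loss of a factor $M$ in \eqref{data}. This is what allows us to reach the whole well.

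\subsection{Global existence and exponential stability for large data}

We first give two criteria for $(D_R)$.

\begin{lemma}\label{l:step}
Assume {\rm(W1)}. Suppose that, for some $T>0$ and $N\ge1$, every $R$-admissible solution on $[0,T]$ satisfies $y(T)\le\frac12y(0)+N\int_0^T\|h\|$. Then $(D_R)$ holds with $M=4N$ and $\omega=(\ln2)/T$.
\end{lemma}
\begin{proof}
For $nT\le t<(n+1)T$, iteration and \eqref{basic} give
\[
y(t)\le2^{-n}y(0)+N\sum_{j=0}^{n-1}2^{-(n-1-j)}\int_{jT}^{(j+1)T}\|h\|+\int_{nT}^t\|h\| .
\]
Now $2^{-n}\le2e^{-\omega t}$, while $2^{-(n-1-j)}\le4e^{-\omega(t-s)}$ for $s\ge jT$, and $1\le2e^{-\omega(t-s)}$ for $s\ge nT$.
\end{proof}

The second criterion is the perturbed energy method of \cite{HZ}, with a force.

\begin{lemma}\label{l:lyap}
Assume {\rm(W1)} and let $N,\Lambda\ge1$. Suppose that along every $R$-admissible solution there are a continuous $\mathcal D\ge0$ and an absolutely continuous $Q$ such that, in the sense of distributions,
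\[
E'\le-\mathcal D+\|h\|y,\qquad|Q|\le NE,\qquad Q'\le-\delta E+N\Lambda^2\mathcal D+N\|h\|y .
\]
Then $(D_R)$ holds with $M=3$ and $\omega=\delta/(6N\Lambda^2)$.
\end{lemma}
\begin{proof}
Put $\mathcal L=E+Q/(2N\Lambda^2)$. Then $\frac12E\le\mathcal L\le\frac32E$, so $y\le2\sqrt{\mathcal L}\le\sqrt3\,y$. Also
\[
\mathcal L'\le-3\omega E+\tfrac32\|h\|y\le-2\omega\mathcal L+3\|h\|\sqrt{\mathcal L}.
\]
Thus $z=e^{\omega t}\sqrt{\mathcal L}$ satisfies $z(t)^2\le z(0)^2+3\int_0^te^{\omega s}\|h\|z\,ds$. It follows that $z(t)\le z(0)+\frac32\int_0^te^{\omega s}\|h\|\,ds$, which gives the claim.
\end{proof}

\begin{pro}\label{pr:D}
\begin{enumerate}
\item[(a)] Let $CC^*\ge cI$ with $c>0$, and assume {\rm(W1)--(W2)} for some $R\in(0,\infty]$. Then $(D_R)$ holds with $M=3$ and with $\omega$ depending only on $c,\|C\|,\lambda_1,\delta$.
\item[(b)] Let $R<\infty$ and assume {\rm(W1)}. Then $(D_R)$ holds if and only if the undelayed equation is uniformly exponentially stable on the well, that is, for some $M_1,\omega_1>0$,
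\begin{equation}\label{UES}
y(t)\le M_1e^{-\omega_1t}y(0)\quad\text{for all $R$-admissible solutions with }h=0 .
\end{equation}
\item[(c)] Under the small data hypotheses, {\rm(W1)}, {\rm(G)} and $(D_R)$ hold for all small $R$, with $(M,\omega,\ell)\to(M_0,\omega_0,0)$ as $R\to0$.
\end{enumerate}
\end{pro}
\begin{proof}
(a) Take $\mathcal D=c\|u_t\|^2$ and $Q=\langle u,u_t\rangle$. By (W1), $\|u\|^2\le2J(u)/(\lambda_1\delta)$. By (W2) and Young's inequality,
\[
Q'=\|u_t\|^2-DJ(u)(u)-\langle CC^*u_t,u\rangle+\langle h,u\rangle\le-\delta J(u)+N_0\|u_t\|^2+N_0\|h\|y ,
\]
where $N_0$ depends only on $\|C\|,\lambda_1,\delta$. So Lemma \ref{l:lyap} applies with $\Lambda=1$.

(b) Taking $h=0$ in $(D_R)$ gives \eqref{UES}. Conversely, $\W_R$ lies in the ball of radius $R/\sqrt\delta$, on which $\nabla\psi_1$ has a Lipschitz constant $L$. On that ball
\begin{equation}\label{psi}
|\psi_1(u)|\le\int_0^1|\langle\nabla\psi_1(su),u\rangle|\,ds\le\tfrac12L\lambda_1^{-1/2}\|u\|_V^2 .
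\end{equation}
Hence $y\le N_0\|U\|_\He$ along admissible solutions, for some $N_0$. Let $U$ be admissible on $[0,T]$, and let $\tilde U$ be the unforced solution with the same initial value. It is admissible, since its energy does not increase. Duhamel's formula and Gronwall's lemma give $\|U(T)-\tilde U(T)\|_\He\le e^{LT}\int_0^T\|h\|$. Therefore
\[
y(T)\le N_0\delta^{-1/2}M_1e^{-\omega_1T}y(0)+N_0e^{LT}\int_0^T\|h\| .
\]
Choose $T$ large and apply Lemma \ref{l:step}.

(c) Put $L=L(2R)$, and take $R$ so small that $\varepsilon:=L\lambda_1^{-1/2}\le\frac12$ and $M_0L<\omega_0$. As in \eqref{psi}, $|2J(u)-\|u\|_V^2|\le\varepsilon\|u\|_V^2$ for $\|u\|_V\le2R$. In particular $2J>R^2$ on the sphere of radius $2R$, so $\W_R$ lies inside it. Thus (W1) and (G) hold with $\delta=\frac12$ and $\ell=\sqrt2L$. Duhamel's formula and Gronwall's lemma give, with $\omega=\omega_0-M_0L$,
\[
\|U(t)\|_\He\le M_0e^{-\omega t}\|U(0)\|_\He+M_0\int_0^te^{-\omega(t-s)}\|h(s)\|\,ds .
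\]
This implies $(D_R)$ with $M=M_0\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.
\end{proof}

We can now state the main result for \eqref{p}.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] \emph{All data.} Let $CC^*\ge cI$ with $c>0$, and let {\rm(W1)}, {\rm(W2)}, {\rm(G)} hold on $V$. There is $\varepsilon_0>0$, depending only on $c,\|C\|,\lambda_1,\delta,\tau$, such that if
\begin{equation}\label{mean}
\ell+b\limsup_{t\to\infty}\frac1t\int_0^t|\alpha(s)|\,ds<\varepsilon_0,
\end{equation}
then every solution of \eqref{p} is global and satisfies \eqref{decay}, with $M,\gamma,\omega,\omega'$ independent of the data.
\item[(ii)] \emph{The whole well.} Let $R<\infty$, and assume {\rm(W1)}, {\rm(G)} and \eqref{UES}. Consider \eqref{p} with $\nu\psi_2$ in place of $\psi_2$. Given $R_0<R$ and $R_1>0$, there is $\varepsilon>0$ with the following property. If $\|\alpha\|_\infty+|\nu|<\varepsilon$, then all data with
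\[
u_0\in\W_R,\qquad y(0)\le R_0,\qquad\max_{[-\tau,0]}\bigl(\|g_0\|+\|\nabla\psi_2(f_0)\|\bigr)\le R_1
\]
give global solutions satisfying \eqref{decay}.
\item[(iii)] \emph{Small data.} Assume the small data hypotheses, and let $\sigma<2(\omega_0-\omega_0')$. If $\max_{[-\tau,0]}\|\Phi\|_\He$ is small enough, the solution is global and $E(t)=O(e^{-\sigma t})$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we apply Theorem \ref{th:decay}.

(i) Use Proposition \ref{pr:D}(a) and put $\varepsilon_0=\omega e^{-\omega\tau}/M$. Then \eqref{mean} gives $\limsup_{t\to\infty}\Theta(t)/t<\omega$, so \eqref{cond} holds for some $\gamma$ and $\omega'$.

(ii) Use Proposition \ref{pr:D}(b). Condition \eqref{cond} holds with $\gamma=0$ and $\omega'=O(\varepsilon)$, and $Y\le R_0+O(\varepsilon)$. So \eqref{data} holds for small $\varepsilon$.

(iii) Use Proposition \ref{pr:D}(c). By \eqref{old}, condition \eqref{cond} holds with $\gamma=\gamma_0M/M_0$ and $\omega'=\omega_0'M/M_0+Me^{\omega\tau}\ell$. As $R\to0$ we have $\omega-\omega'\to\omega_0-\omega_0'$. Fix $R$ small. Then $u_0\in\W_R$ and \eqref{data} hold for small $\Phi$.
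\end{proof}

\begin{remark}
The energy in \cite{CBP} contains two additional integrals over $[t-\tau,t]$. For $t\ge\tau$, (G) and \eqref{cond} bound them by a constant times $(1+t)\max_{[t-\tau,t]}E$. Hence (iii) contains \cite[Theorem 2.7]{CBP}. Hypothesis \eqref{UES} in (ii) is simply the conclusion of Theorem \ref{th:decay} for $\alpha=0$ and $\psi_2=0$.
\end{remark}

\begin{remark}\label{r:power}
Let $H=L^2(\Omega)$, $\nabla\psi_1(u)=-|u|^{p-1}u$ and $\nabla\psi_2(u)=\nu|u|^{q-1}u$, with (H1)--(H2) in force. Then (W1)--(W2) hold on $V$ with $\delta=1$. If $1\le q\le(p+1)/2$, then $|u|^{2q}\le u^2+|u|^{p+1}$, so (G) holds on $V$ with $\ell=O(|\nu|)$. Thus (i) applies, whatever the operator $A$ and the boundary conditions.
\end{remark}

\section{Viscoelastic models}\label{s:ve}

Following Dafermos \cite{D}, put $\eta^t(s)=u(t)-u(t-s)$ and $\|\eta\|_k^2=\int_0^\infty k(s)\|\eta(s)\|_V^2\,ds$. The data are assumed to satisfy $\|\eta^0\|_k<\infty$. Whenever we deal with \eqref{vp}, we set
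\[
J(u)=\tfrac{1-\tilde k}2\|u\|_V^2-\psi_1(u),\qquad E=\tfrac12\|u_t\|^2+J(u)+\tfrac12\|\eta^t\|_k^2 ,
\]
and $\W_R$, $y$, (W1), (W2), (G), $(D_R)$ refer to these functionals. The forced equation is
\begin{equation}\label{vforced}
u_{tt}+DJ(u)+\int_0^\infty k(s)A\eta^t(s)\,ds=h,\qquad\eta^t_t=-\eta^t_s+u_t,\qquad\eta^t(0)=0 .
\end{equation}
Let $\hat\He$ be the space of triples $U=(u,v,\eta)$ with squared norm $(1-\tilde k)\|u\|_V^2+\|v\|^2+\|\eta\|_k^2$. The linear part $\hat{\mathscr A}$ of \eqref{vforced} generates a contraction semigroup on $\hat\He$, and $\langle\hat{\mathscr A}U,U\rangle_{\hat\He}\le-\frac\zeta2\|\eta\|_k^2$ on its domain \cite{D,GMP}. By density, mild solutions satisfy
\begin{equation}\label{venergy}
E'\le-\tfrac\zeta2\|\eta^t\|_k^2+\langle h,u_t\rangle
\end{equation}
in the sense of distributions. Therefore Lemma \ref{l:local}, inequality \eqref{basic}, Theorem \ref{th:decay} and Lemma \ref{l:lyap} hold for \eqref{vp} with the same proofs.

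The rate in $(D_R)$ now depends on the strength of the instantaneous source. We measure this by a constant $\Lambda\ge1$ such that
\begin{equation}
|\langle\nabla\psi_1(u),v\rangle|\le\Lambda\sqrt{2J(u)}\,\|v\|_V\qquad(u\in\W_R,\ v\in V).\tag{W3}
\end{equation}
If $R<\infty$, such a constant exists by (W1) and (H2).

\begin{pro}\label{pr:visco}
Assume {\rm(W1)--(W3)}. Then $(D_R)$ holds for \eqref{vforced} with $M=3$ and $\omega=c_*\Lambda^{-2}$, where $c_*>0$ depends only on $k,\lambda_1,\delta$.
\end{pro}
\begin{proof}
We use a variant of the usual auxiliary functional of viscoelasticity (cf.\ \cite{GMP}). Constants in this proof depend only on $k,\lambda_1,\delta$. Choose $s_0>0$ with $k(s_0)>0$, and $m\in C_c^1((0,s_0))$ with $\int m=1$. Put
\[
w=\int m(s)\eta^t(s)\,ds,\qquad w_1=\int m'(s)\eta^t(s)\,ds .
\]
Since $k\ge k(s_0)$ on $[0,s_0]$, both $\|w\|_V$ and $\|w_1\|_V$ are bounded by a constant times $\|\eta^t\|_k$. From $w(t)=u(t)-\int m(t-r)u(r)\,dr$ and $\int m'=0$ we get $w\in C(V)\cap C^1(H)$ and $w_t=u_t+w_1$.

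Let $Q=\langle u_t,u-2w\rangle$. By (W1), $|Q|\le N_0E$. By \eqref{vforced},
\begin{align*}
Q'={}&-\|u_t\|^2-DJ(u)(u)+\langle h,u-2w\rangle\\
&+2DJ(u)(w)-2\langle u_t,w_1\rangle-\int_0^\infty k(s)\langle\eta^t(s),u-2w\rangle_V\,ds .
\end{align*}
By (W2), and after enlarging $N_0$, the first line is at most $-\delta y^2+\|\eta^t\|_k^2+N_0\|h\|y$. By (W1) and (W3), the second line is at most
\[
N_0\Lambda\|\eta^t\|_k\,y\le\frac\delta2y^2+\frac{N_0^2\Lambda^2}{2\delta}\|\eta^t\|_k^2 .
\]
In view of \eqref{venergy}, Lemma \ref{l:lyap} applies with $\mathcal D=\frac\zeta2\|\eta^t\|_k^2$ and with $N$ independent of $\Lambda$.
\end{proof}

\begin{theorem}\label{th:visco}
\begin{enumerate}
\item[(i)] Let $R\in(0,\infty]$, and assume {\rm(W1)--(W3)} and {\rm(G)}. Put $M=3$ and $\omega=c_*\Lambda^{-2}$. If \eqref{cond} and \eqref{data} hold and $u_0\in\W_R$, then the solution of \eqref{vp} is global and satisfies \eqref{decay}.
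\item[(ii)] Theorem \ref{th:main}(ii) holds for \eqref{vp}, with {\rm(W2)} in place of \eqref{UES}.
\item[(iii)] Theorem \ref{th:main}(iii) holds for \eqref{vp}, provided that $\|\eta^0\|_k$ is also small.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem \ref{th:decay} combined with Proposition \ref{pr:visco}, and (ii) follows from (i) as before. For (iii), repeat the proofs of Proposition \ref{pr:D}(c) and Theorem \ref{th:main}(iii) in $\hat\He$, using the equivalent norm $(1-\tilde k)^{1/2}\|\cdot\|_V$ on $V$.
\end{proof}

\section{The critical exponent and the radius of stability}\label{s:opt}

In this section $B=I$, the coefficients $\alpha,\nu$ are real constants, $p>1$ and $q\ge1$. ``Friction'' means \eqref{p} with $CC^*=cI$, $c>0$, and ``memory'' means \eqref{vp}. We consider a local and a nonlocal model.
\begin{itemize}
\item[\textbf{(L)}] $H=L^2(\Omega)$ for a smooth bounded domain $\Omega\subset\R^n$, and $A=-\Delta+I$ with Neumann conditions. The sources are $\nabla\psi_1(u)=-|u|^{p-1}u$ and $\nabla\psi_2(u)=\nu|u|^{q-1}u$, with $p,q\le n/(n-2)$ if $n\ge3$.
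\item[\textbf{(N)}] $A$ is any operator as in the introduction that has an eigenvalue. The sources are $\nabla\psi_1(u)=-\|u\|^{p-1}u$ and $\nabla\psi_2(u)=\nu\|u\|^{q-1}u$.
\end{itemize}
Both satisfy (H1)--(H2). For $q>1$ and small $\alpha$ they also satisfy the hypotheses of \cite{CBP}.

\subsection{Large periodic solutions}

Put $f(x)=|x|^{p-1}x$ and $g(x)=|x|^{q-1}x$. Spatially constant solutions of (L), and solutions of (N) along a unit eigenvector with eigenvalue $\lambda$, are governed by
\begin{equation}\label{ode}
x''+cx'+\lambda x-\lambda\int_0^\infty k(r)x(t-r)\,dr+f(x)+\alpha x'(t-\tau)=\nu g(x(t-\tau)).
\end{equation}
Here $\lambda=1$ for (L), $k=0$ for friction, and $c=0$ for memory.

The nonzero solutions of $X''+f(X)=0$ are periodic. By scaling, one of them, $X_0$, has minimal period $2\pi$. Since $f$ is odd, $X_0(s+\pi)=-X_0(s)$. Let $\mathcal C^j$ be the Banach space of $C^j$ functions with this antiperiodicity, and put
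\[
\varkappa=\frac{2q-p-1}{p-1}.
\]

\begin{pro}\label{pr:per}
There is $K\ge1$, depending only on $p,q,\lambda,c,k,\tau$, with the following property. Suppose that $\xi_1\ge K$ and that $P:=|\alpha|+|\nu|\xi_1^\varkappa$ satisfies
\begin{equation}\label{pump}
K\bigl(c+k(0)\xi_1^{-2}\bigr)\le P\le\xi_1/K .
\end{equation}
Then \eqref{ode} has a nonconstant periodic solution $x(t)=\xi^{2/(p-1)}X(\xi t)$, where $\xi\in[\xi_1,\xi_1+2\pi/\tau]$, $X\in\mathcal C^2$ and $\|X-X_0\|_{\mathcal C^2}\le\frac12\max|X_0|$.
\end{pro}
\begin{proof}
The constants implied by $O(\cdot)$ depend only on $p,q,\lambda,c,k,\tau$, and $K$ will be taken large. Integrals without limits are over $(0,2\pi)$. Let $I_1=[\xi_1,\xi_1+2\pi/\tau]$. For $\xi\in I_1$ we have $(\xi/\xi_1)^\varkappa=1+O(1/K)$. The substitution in the statement turns \eqref{ode} into $X''+f(X)=\mathcal P_\xi(X)$, where
\begin{align*}
\mathcal P_\xi(X)={}&\frac1\xi\Bigl[-cX'-\alpha X'(\cdot-\xi\tau)+\nu\xi^\varkappa g\bigl(X(\cdot-\xi\tau)\bigr)\Bigr]\\
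&-\frac\lambda{\xi^2}\Bigl[X-\int_0^\infty k(r)X(\cdot-\xi r)\,dr\Bigr].
\end{align*}

\emph{Step 1: reduction to one equation.}
The operator $\mathsf L=\partial_s^2+f'(X_0):\mathcal C^2\to\mathcal C^0$ is a compact perturbation of the isomorphism $\partial_s^2$, so it is Fredholm of index zero. The differential equation $\mathsf LZ=0$ has the two solutions $X_0'$ and $\frac2{p-1}X_0+sX_0'$. The second is unbounded, so $\ker\mathsf L=\R X_0'$.

Let $\mathcal Z=\{Z\in\mathcal C^2:\int ZX_0'=0\}$, and define the $C^1$ map
\[
\mathcal F:\mathcal Z\times\R\to\mathcal C^0,\qquad\mathcal F(Z,\mu)=(X_0+Z)''+f(X_0+Z)-\mu X_0' .
\]
It vanishes at the origin, where its derivative $(Z,\mu)\mapsto\mathsf LZ-\mu X_0'$ has index zero. This derivative is injective: pairing with $X_0'$ gives $\mu=0$, and then $Z\in\mathcal Z\cap\ker\mathsf L=\{0\}$. So $\mathcal F$ has a Lipschitz local inverse near $0$.

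On the closed unit ball around $X_0$ in $\mathcal C^2$, the map $\mathcal P_\xi$ takes values in $\mathcal C^0$. Its norm and its Lipschitz constant there are $O((1+P)/\xi_1)=O(1/K)$. For fixed $X$, it is continuous in $\xi$. Hence, for large $K$, the contraction principle with a parameter solves $(Z,\mu)=\mathcal F^{-1}(\mathcal P_\xi(X_0+Z))$. We obtain $X_\xi$ and $\mu(\xi)$, continuous on $I_1$, with
\begin{equation}\label{LS}
X_\xi''+f(X_\xi)=\mathcal P_\xi(X_\xi)+\mu(\xi)X_0',\qquad\|X_\xi-X_0\|_{\mathcal C^2}=O(1/K).
\end{equation}
Multiplying by $\xi X_\xi'$ and integrating, we find
\[
\mathcal M(\xi):=\xi\int\mathcal P_\xi(X_\xi)X_\xi'=-\xi\mu(\xi)\int X_0'X_\xi' .
\]
The last integral is positive for large $K$. It is therefore enough to find a zero of the continuous function $\mathcal M$.

\emph{Step 2: the dissipative terms.}
Friction contributes $O(c)$ to $\mathcal M$, and $\int X_\xi X_\xi'=0$. For the memory term put $\mathcal R(\phi)=\int X_\xi(s+\phi)X_\xi(s)\,ds=O(1)$, so that $\mathcal R'(\phi)=\int X_\xi'(s)X_\xi(s-\phi)\,ds$. Since $\int_0^\infty|k'|=k(0)$, the contribution of the memory is
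\[
\frac\lambda\xi\int_0^\infty k(r)\mathcal R'(\xi r)\,dr=-\frac\lambda{\xi^2}\Bigl(k(0)\mathcal R(0)+\int_0^\infty k'(r)\mathcal R(\xi r)\,dr\Bigr)=O\bigl(k(0)\xi_1^{-2}\bigr).
\]
By \eqref{pump}, both contributions are $O(P/K)$.

\emph{Step 3: the delayed terms.}
Define
\[
\Gamma_1(\phi)=\int X_0'(s-\phi)X_0'(s)\,ds,\qquad\Gamma_2(\phi)=\int g(X_0(s-\phi))X_0'(s)\,ds .
\]
Step 2 and \eqref{LS} give
\begin{equation}\label{mel}
\mathcal M(\xi)=-\alpha\Gamma_1(\xi\tau)+\nu\xi_1^\varkappa\Gamma_2(\xi\tau)+O(P/K).
\end{equation}
We have $\Gamma_1(0)>0$, $\Gamma_2(0)=0$ and $\Gamma_2'(0)=-\int g'(X_0)(X_0')^2<0$. So $\Gamma_1$ and $\Gamma_2$ are linearly independent, and there is $c_0=c_0(p,q)>0$ such that
\[
\max_\phi|a_1\Gamma_1(\phi)+a_2\Gamma_2(\phi)|\ge c_0(|a_1|+|a_2|)\qquad(a_1,a_2\in\R).
\]
Moreover $\Gamma_i(\phi+\pi)=-\Gamma_i(\phi)$, and $\xi\tau$ covers a full period as $\xi$ runs through $I_1$. Thus the main term in \eqref{mel} takes a value $\ge c_0P$ and a value $\le-c_0P$ on $I_1$. Since $P>0$, the function $\mathcal M$ changes sign if $K$ is large. At a zero of $\mathcal M$ we get a solution. It is nonzero and antiperiodic, hence nonconstant.
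\end{proof}

\subsection{The radius of stability}

We measure the data by their energy:
\[
|\Phi|=\max\Bigl\{y(0),\ \max_{s\in[-\tau,0]}\bigl(\|g_0(s)\|^2+2J(f_0(s))\bigr)^{1/2}\Bigr\}.
\]
The \emph{radius of stability} $\rho_*=\rho_*(\alpha,\nu)\in[0,\infty]$ is the supremum of the $\rho$ such that all data with $|\Phi|<\rho$ give global solutions with exponentially decaying energy. Below, the constants in $\lesssim$ and $\asymp$ are independent of $\alpha$, $\nu$, the data and the energy level. A negative power of $0$ means $+\infty$.

\begin{theorem}\label{th:sharp}
Consider {\rm(L)} or {\rm(N)} with any $\tau>0$. There is $\varepsilon_0>0$ such that {\rm(i)--(iii)} hold whenever $|\alpha|+|\nu|\le\varepsilon_0$.
\begin{enumerate}
\item[(i)] With friction and $q\le(p+1)/2$, we have $\rho_*=\infty$.
\item[(ii)] With friction, $q>(p+1)/2$ and $\nu\ne0$, there is a nonconstant periodic solution, and
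\[
|\nu|^{-\frac1{q-1}}\lesssim\rho_*\lesssim|\nu|^{-\frac{p+1}{2q-p-1}} .
\]
For {\rm(N)}, $\rho_*$ is comparable to the upper bound.
\item[(iii)] With memory and $(\alpha,\nu)\ne(0,0)$, there is a nonconstant periodic solution, and
\[
\rho_*\lesssim\min\Bigl\{|\alpha|^{-\frac{p+1}{2(p-1)}},\ |\nu|^{-\frac{p+1}{p+2q-3}}\Bigr\}.
\]
The two sides are comparable for {\rm(L)} if $q\le(p+1)/2$, and for {\rm(N)} for every $q\ge1$.
\end{enumerate}
If $q<p$, then in cases {\rm(ii)} and {\rm(iii)} there are periodic solutions of arbitrarily large amplitude, and for this $\alpha$ and $\nu$ need not be small.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} The solution in Proposition \ref{pr:per} satisfies $|x|\lesssim\xi_1^{2/(p-1)}$ and $|x'|\lesssim\xi_1^{(p+1)/(p-1)}$ on $\R$, and it does not decay. Whenever the proposition applies, we therefore have
\begin{equation}\label{upper}
\rho_*\lesssim\xi_1^{(p+1)/(p-1)} .
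\end{equation}
In case (ii), $\varkappa>0$, and we define $\xi_1$ by $|\nu|\xi_1^\varkappa=Kc$. In case (iii), $2+\varkappa=(p+2q-3)/(p-1)>0$, and we define $\xi_1$ by $|\alpha|\xi_1^2+|\nu|\xi_1^{2+\varkappa}=Kk(0)$, which gives
\[
\xi_1\asymp\min\{|\alpha|^{-1/2},|\nu|^{-1/(2+\varkappa)}\}.
\]
In both cases the first inequality in \eqref{pump} holds. Also $\xi_1\to\infty$ as $(\alpha,\nu)\to0$, while $P$ stays bounded. So the proposition applies for small $\varepsilon_0$, and \eqref{upper} gives the stated bounds.

If $q<p$, then $\varkappa<1$. For fixed $(\alpha,\nu)$ and $\xi_1\to\infty$ we then have $P/\xi_1\to0$. Moreover $P\to\infty$ in case (ii), and $\xi_1^2P\to\infty$ in case (iii). So \eqref{pump} holds for every large $\xi_1$, which proves the last assertion.

\emph{Preliminaries for the lower bounds.} The functional $J$ is convex, so $\W_R=\{2J<R^2\}$. Conditions (W1)--(W2) hold on $V$, with $\delta=1$ for friction and $\delta=1-\tilde k$ for memory. Put
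\[
\beta=\frac{2q}{p+1},\qquad\theta=\frac{2(p-1)}{p+1}.
\]
In both models $\|\nabla\psi_2(u)\|\lesssim|\nu|\|u\|_V^q$, so
\begin{equation}\label{g1}
\|\nabla\psi_2(u)\|\lesssim|\nu|J(u)^{q/2}.
\end{equation}
For (N) with any $q$, and by H\"older's inequality for (L) with $2q\le p+1$, we also have
\begin{equation}\label{g2}
\|\nabla\psi_2(u)\|\lesssim|\nu|J(u)^{\beta/2}.
\end{equation}
Suppose that (G) holds on $\W_R$ and that $(D_R)$ holds with $M=3$. We claim that
\begin{equation}\label{lower}
6e^{\omega\tau}(|\alpha|+\ell)\le\omega\quad\Longrightarrow\quad\rho_*\ge R/4 .
\end{equation}
Indeed, \eqref{cond} then holds with $\gamma=0$ and $\omega'=\omega/2$. If $|\Phi|<R/4$, then $\|h_0\|\le(|\alpha|+\ell)|\Phi|$, so $Y\le\frac76|\Phi|<R/2$. This is \eqref{data}.

\emph{Lower bounds for friction.} By Proposition \ref{pr:D}(a), $\omega$ is independent of $R$. If $q\le(p+1)/2$, then $\beta\le1\le q$. Using \eqref{g1} for $J\le1$ and \eqref{g2} for $J\ge1$, we get (G) on $V$ with $\ell\lesssim|\nu|$. So \eqref{lower} proves (i). If $q>(p+1)/2$, then \eqref{g1} gives $\ell\lesssim|\nu|R^{q-1}$, and for (N), \eqref{g2} gives $\ell\lesssim|\nu|R^{\beta-1}$. Taking for $R$ a small multiple of $|\nu|^{-1/(q-1)}$, respectively of $|\nu|^{-1/(\beta-1)}$, completes the proof of (ii).

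\emph{Lower bound for memory.} In both models $|\langle\nabla\psi_1(u),v\rangle|\lesssim J(u)^{p/(p+1)}\|v\|_V$. For (L) this follows from H\"older's inequality and $V\subset L^{p+1}$. So for $R\ge1$, (W3) holds with $\Lambda$ a constant multiple of $R^{(p-1)/(p+1)}$. By Proposition \ref{pr:visco}, $(D_R)$ holds with
\[
M=3,\qquad\omega=\omega(R)=c_1R^{-\theta},
\]
where $c_1>0$ is independent of $R$. In particular, \eqref{g1} and \eqref{lower} with $R=8$ give $\rho_*\ge2$ for small $\varepsilon_0$.

Assume now \eqref{g2}. Let $\varepsilon>0$ be a constant to be fixed, take $\varepsilon_0\le\varepsilon$, and define $\bar R\ge1$ by
\[
|\alpha|\bar R^{\theta}+|\nu|\bar R^{\theta+\beta-1}=\varepsilon .
\]
Since $\theta+\beta-1=(p+2q-3)/(p+1)>0$, the number $\bar R$ is comparable to the minimum in (iii). Let $1\le r\le\bar R$ and $|\Phi|\le r$. As long as $y<4r$, the force \eqref{h} satisfies
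\[
\|h\|\lesssim|\alpha|r+|\nu|r^\beta\le\varepsilon r^{1-\theta}\lesssim\varepsilon r\,\omega(4r).
\]
Fix $\varepsilon$, independently of $r$, so that $3\|h\|\le r\omega(4r)/4$. Then $(D_{4r})$ gives
\[
y(t)\le3re^{-\omega(4r)t}+r/4 .
\]
Thus $y$ never reaches $4r$, the solution is global, and $y(t)\le r/2$ for all large $t$. The equation is autonomous, so we may restart it at a later time with data of size at most $r/2$. After finitely many such steps the data have size at most $1$. The energy then decays exponentially, because $\rho_*\ge2$. Hence $\rho_*\ge\bar R$.
\end{proof}

For example, take (L) with $n\le3$ and $p=3$. With friction, a small quadratic delayed source leaves all solutions decaying, whereas a small nonzero cubic one does not. With memory and $q=2$, the radius of stability is comparable to $(|\alpha|+|\nu|)^{-1}$.

\begin{remark}
Two questions are not settled here. For (L) in case (ii), our upper and lower bounds on $\rho_*$ do not match. Also, the periodic solutions of (L) are constant in space, so we do not prove optimality for local sources with Dirichlet conditions.
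\end{remark}

\section{Examples}\label{s:ex}

\subsection{A clamped beam with a focusing source}

Let $H=L^2(0,1)$, $V=H_0^2(0,1)$, $c>0$, $p>1$ and $q\ge1$. As in \cite[Section 4.1]{CBP}, consider
\[
u_{tt}+u_{xxxx}+cu_t+\alpha(t)BB^*u_t(t-\tau)=|u|^{p-1}u+\nu|u(t-\tau)|^{q-1}u(t-\tau).
\]
Let $S_p$ be the best constant in $\|u\|_{L^{p+1}}\le S_p\|u\|_V$. The function $j(r)=\frac12r^2-\frac1{p+1}(S_pr)^{p+1}$ increases up to $r_*=S_p^{-(p+1)/(p-1)}$. The number $d=j(r_*)$ is the depth of the Payne--Sattinger well \cite{PS}.

Let $R^2<2d$, and define $r_1<r_*$ by $2j(r_1)=R^2$. We have $J(u)\ge j(\|u\|_V)$, and $DJ(u)(u)>0$ for $0<\|u\|_V<r_*$. Hence
\[
\W_R=\{\|u\|_V<r_*,\ 2J(u)<R^2\}\subset\{\|u\|_V<r_1\}.
\]
On this set $\|u\|_{L^{p+1}}^{p+1}\le(r_1/r_*)^{p-1}\|u\|_V^2$. So (W1)--(W2) hold with $\delta=1-(r_1/r_*)^{p-1}$, and (G) follows from $V\subset L^\infty$.

By Proposition \ref{pr:D}(a) and Theorem \ref{th:main}(ii), each datum with $\|u_0\|_V<r_*$ and $E(0)<d$ gives a global, exponentially decaying solution once $\|\alpha\|_\infty+|\nu|$ is small enough, depending on the datum. The level $d$ is optimal. Indeed, $S_p$ is attained by compactness, and for $\nu=0$ an extremal of norm $r_*$ is a stationary solution of energy $d$.

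\subsection{The cubic wave equation with localized damping}

Let $\Omega\subset\R^3$ be a smooth bounded domain and $1\le q\le3$. With Dirichlet conditions, consider
\begin{equation}\label{wave}
u_{tt}-\Delta u+a(x)u_t+u^3+\alpha(t)BB^*u_t(t-\tau)=\nu|u(t-\tau)|^{q-1}u(t-\tau).
\end{equation}
Assume that $0\le a\in L^\infty(\Omega)$, and that $a\ge a_0>0$ on an open set satisfying the geometric control condition. Joly and Laurent \cite[Theorem 1.1]{JL} proved that for $\alpha=\nu=0$, and for each $E_0$, all solutions with $E(0)\le E_0$ satisfy $E(t)\le K_0e^{-\sigma_0t}E(0)$, with $K_0,\sigma_0>0$ depending on $E_0$. This is \eqref{UES} for every finite $R$. By Theorem \ref{th:main}(ii), all data in a given bounded set yield exponential decay once $\|\alpha\|_\infty+|\nu|$ is small, depending on the set.

Assume in addition that $a\ge a_0$ on $\Omega\cap\mathcal O$, where $\mathcal O$ is an open neighbourhood of the closure of
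\[
\Sigma=\{x\in\partial\Omega:(x-x_0)\cdot\mathbf n(x)>0\}
\]
for some $x_0\in\R^3$, and $\mathbf n$ is the outer normal.

\begin{pro}
Under these assumptions, let $1\le q\le2$. If $|\nu|+\limsup_{t\to\infty}\frac1t\int_0^t|\alpha|$ is small enough, then every solution of \eqref{wave} is global and satisfies \eqref{decay}, with constants independent of the data.
\end{pro}
\begin{proof}
By Remark \ref{r:power} and the proof of Theorem \ref{th:main}(i), it suffices to check $(D_\infty)$. We use the multiplier argument of Zuazua \cite{Z}, keeping track of the force.

Take $\chi_1,\chi_2\in C_c^\infty(\mathcal O;[0,1])$, with $\chi_1=1$ near $\overline\Sigma$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$. Put $\mathbf m=(1-\chi_1)(x-x_0)$, $\varphi=1+N_1\chi_2$ with $N_1>0$, and $Zu=\mathbf m\cdot\nabla u+\varphi u$. Multiply $u_{tt}-\Delta u+u^3=h-au_t$ by $Zu$. Since $\mathbf m\cdot\mathbf n\le0$ on $\partial\Omega$, the boundary term can be dropped, and
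\[
\bigl[\langle u_t,Zu\rangle\bigr]_0^T+\int_0^T\!\!\int_\Omega\mathcal I\,dx\,dt\le\int_0^T\langle h-au_t,Zu\rangle\,dt,
\]
where
\[
\mathcal I=(\tfrac12\dv\mathbf m-\varphi)(u_t^2-|\nabla u|^2)+D\mathbf m(\nabla u,\nabla u)+(\varphi-\tfrac14\dv\mathbf m)u^4-\tfrac12(\Delta\varphi)u^2 .
\]
For mild solutions this follows by density in the linear wave equation with right-hand side $h-au_t-u^3\in L^1(0,T;L^2)$.

Outside $\operatorname{supp}\chi_1$ we have $D\mathbf m=I$ and $\dv\mathbf m=3$, while on $\operatorname{supp}\chi_1$ we have $\varphi=1+N_1$. So for large $N_1$ and some $N_2$,
\[
\mathcal I\ge\tfrac12u_t^2+\tfrac12|\nabla u|^2+\tfrac14u^4-N_2(au_t^2+u^2)\quad\text{in }\Omega .
\]
Put $F=\int_0^T\|h\|$ and $\bar y=y(0)+F$. By \eqref{basic} and \eqref{energy}, $y\le\bar y$ and $\int_0^T\!\int_\Omega au_t^2\le\frac32\bar y^2$. Also $\|Zu\|\lesssim y$ and $\|u\|^2\lesssim\|u\|_{L^4}^2\lesssim y$. Young's inequality now gives $\int_0^Ty^2\le N^2(\bar y^2+T)$, with $N$ independent of $T$ and of the solution. By \eqref{basic},
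\[
y(T)\le F+\min_{[0,T]}y\le F+N\bar y/\sqrt T+N .
\]
Let $T\ge16N^2$. If $\bar y\ge4N$, we get $y(T)\le\frac12y(0)+\frac32F$. If $\bar y<4N$, the solution is $4N$-admissible. Then $(D_{4N})$, which holds by Proposition \ref{pr:D}(b), gives $y(T)\le\frac12y(0)+MF$ for a fixed large $T$. Lemma \ref{l:step} yields $(D_\infty)$.
\end{proof}

\subsection{A viscoelastic wave equation with a sine source}

Following \cite[Section 4.2]{CBP}, take in \eqref{vp} the Dirichlet Laplacian on a bounded domain of dimension at most three, with
\[
\nabla\psi_1(u)=\sin u,\qquad\nabla\psi_2(u)=\nu_3u^3-\nu_1u .
\]
Here $L(r)$ does not tend to $0$, but Theorem \ref{th:visco}(i) does not require this. Assume that $\delta:=1-\tilde k-\lambda_1^{-1}>0$. Since $0\le1-\cos s\le s^2/2$ and $|\sin s|\le|s|$, conditions (W1)--(W3) hold on all of $V$. In particular $\W_R=\{2J<R^2\}$, and $\omega$ does not depend on $R$. Condition (G) holds with $\ell\lesssim|\nu_1|+|\nu_3|R^2$.

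Suppose that $\|\alpha\|_\infty+|\nu_1|$ is small. The argument for \eqref{lower} then gives global existence and exponential decay for all data with $|\Phi|<c_2|\nu_3|^{-1/2}$, where $c_2>0$ is independent of $\alpha,\nu_1,\nu_3$.

\end{document}
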